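# Approximate Multiparametric Quadratic Programming via Nonoptimal Active Sets: Sharp Bounds on the Number of Affine Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit receding horizon control (RHC) laws can be simplified by using the affine law of an optimal active set beyond its critical region, as long as it remains feasible and nearly optimal. We ask whether the optimal active sets are the right ones to use. We exhibit a problem with one parameter and $q$ simple bounds for which $2^q/10$ optimal active sets are needed merely to obtain feasibility. If arbitrary active sets are admitted, then the number needed for a cost error $\eta$ has a bound that involves only $\eta$ and a curvature matrix, and not the number of variables or constraints. This holds when the constraints do not depend on the parameter, and more generally under a regularity condition. For parameter-independent constraints, $n$ parameters in the unit ball, curvature at most one, $\eta\le1$, and $q$ above a fixed polynomial in $n/\eta$, the worst-case number is $[\Theta(\min\{n,\log q\}/\eta)]^{n/2}$. For a prescribed curvature matrix and unrestricted $q$, its logarithm is the Gaussian rate-distortion function of that matrix, up to absolute factors in $\eta$. The results are applied to RHC of stable plants with input constraints.

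**Key Words.** Receding horizon control, multiparametric programming, convex quadratic programming, active sets, complexity bounds, rate-distortion function.

## 1. Introduction

For linear plants with linear constraints and a quadratic cost, receding horizon control (RHC) can be computed offline by multiparametric quadratic programming (MPQP); see Ref. 1. Each combination of constraints that is active at some optimizer contributes one affine law. The number of such combinations is the main obstacle to applications, and it can be exponential even for a single parameter (Refs. 2–3).

Bemporad and Filippi (Ref. 4) proposed to reduce this number by relaxing the Karush-Kuhn-Tucker (KKT) conditions. Their a priori guarantees concern the scheme called Case C, in which the law of an optimal active set is retained wherever it is feasible and its multipliers are not too negative. Short lists of optimal active sets also underlie partial enumeration (Ref. 5) and methods that learn or prune active sets from samples (Refs. 6–7). Recent experiments confirm that a few stored solutions may replace thousands of regions (Ref. 8). The active sets in Ref. 9 are chosen instead from engineering considerations, and need not be optimal. To our knowledge, none of these works bounds the number of active sets that a given accuracy requires.

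Such bounds are known for tables of stored solutions. When the feasible set is fixed, order $\eta^{-1/2}$ solutions give a cost error $\eta$ for one parameter (Refs. 3 and 10), and order $\eta^{-n/2}$ do so for $n$ parameters (Ref. 11). These arguments do not apply to active sets. A stored solution is feasible for every parameter, whereas the law of its active set may become infeasible after an arbitrarily small displacement.

In this paper, we ask which active sets should be kept, and how many. We show that Case C may save no more than a factor of ten over listing all $2^q$ subsets of the $q$ constraints, whatever the tolerance. The cause is the restriction to optimal active sets. We give a pivoting procedure that enlarges an optimal active set until its law is feasible on a prescribed cell. The errors of the successive pivots are orthogonal, so their total has a bound independent of the number of pivots. For parameter-independent constraints, or under a regularity condition, this yields a number of laws independent of the numbers of variables and constraints. For parameter-independent constraints, we also prove matching lower bounds. These concern laws generated by active sets: tables of stored solutions can be smaller, by a factor depending on $n$.

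## 2. Receding Horizon Control

Consider the system

$$x(t+1)=\mathscr Ax(t)+\mathscr Bu(t),\qquad x\in\mathbb R^n, \tag{1}$$

and the cost

$$J(U,x)=x_T'Px_T+\sum_{k=0}^{T-1}[x_k'Qx_k+u_k'Ru_k]. \tag{2}$$

Here $Q,R\succ0$, $P\succeq0$, and $x_k$ is the state reached from $x_0=x$ under $U=[u_0',\dots,u_{T-1}']'\in\mathbb R^r$. An RHC law minimizes (2) under linear constraints and applies $u_0$. Elimination of the states gives

$$\min_U\ J(U,x)=(1/2)U'HU+x'C'U+(1/2)x'Yx,\qquad\text{s.t. } AU\le b+Fx, \tag{3}$$

with $H\succ0$ and $q$ constraints. If only the inputs are constrained, then $F=0$.

In Sections 3–5, the data of (3) need not come from a control problem. We write $X_f$ for the set of feasible parameters, $U^*$ for the optimizer, and $\phi^*$ for the value function. Vector norms are Euclidean, $\|x\|_W^2=x'Wx$, $\mathbb B$ is the closed unit ball of $\mathbb R^n$, and logarithms are natural.

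## 3. Multiparametric Quadratic Programming

The *loss* of $U$ at $x\in X_f$ is $J(U,x)-\phi^*(x)$. If $U$ is feasible and has loss at most $\eta$, then $\|U-U^*(x)\|_H^2\le2\eta$; see Ref. 4, Eq. (22). The substitution $z=H^{1/2}(U+H^{-1}Cx)$ preserves losses and turns (3) into

$$\min_z\ (1/2)\|z\|^2,\qquad\text{s.t. } Gz\le b+Sx, \tag{4}$$

where $G=AH^{-1/2}$ and $S=F+AH^{-1}C$.

**Definition 3.1.** A set $N\subseteq\{1,\dots,q\}$ is *consistent* if $A_NU=b_N+F_Nx$ is solvable for every $x\in\mathbb R^n$. Its *law* $U_N(x)$ minimizes $J(\cdot,x)$ under these equalities, and $e_N(x)$ denotes the loss of $U_N(x)$. The set $N$ is *optimal* if it is the active set of $U^*(x)$ for some $x\in X_f$.

In the coordinates (4), the law is the only solution of the equalities that lies in the row space of $G_N$:

$$z_N(x)=G_N^+b_N+Z_Nx,\qquad Z_N\triangleq G_N^+S_N,$$

where $G_N^+$ is the pseudoinverse. Removing dependent rows from a consistent set does not change its law.

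**Definition 3.2.** Fix a tolerance $\eta>0$. A consistent set $N$ *serves* $x$ if $U_N(x)$ is feasible and $e_N(x)\le\eta$. We denote by $\nu(\eta)$ the least number of consistent sets that together serve all the points of $\mathbb B$.

The choice of $\mathbb B$ is a normalization, since the form (4) is preserved by affine changes of the parameter.

**3.1. Limits of Optimal Active Sets.** Every approximate critical region of Case C lies in the set where the law of some optimal $N$ is feasible. Hence, the next result bounds from below the number of these regions for every degree of relaxation.

**Theorem 3.1.** For each $q\ge3$, there is a problem (3) with $n=1$, $r=q$, $A=-I$, $F=0$, $C'H^{-1}C=1$, and $H$ arbitrarily close to $I$, with the following property. Within $[-1,1]$, the law of each optimal set is feasible only on an interval of length at most $20\cdot2^{-q}$. Hence, at least $2^q/10$ optimal sets are needed to supply a feasible vector for every $x\in[-1,1]$.

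**Proof.** We encode an iterated tent map, a device familiar from lower bounds for neural networks (Ref. 12). Let $m=q-2$, and define affine functions of $(u,x)\in\mathbb R^q\times\mathbb R$ by

$$y_1=x,\qquad y_{j+1}=4u_j-2y_j-1,\qquad \tau_j=y_j,\qquad j=1,\dots,m,$$

$$\tau_{m+1}=2+y_{m+1},\qquad\tau_{m+2}=2-y_{m+1}.$$

Each $\tau_j$ involves only $x$ and $u_1,\dots,u_{j-1}$. For small $\gamma>0$, consider

$$\min_{u\ge0}\ (1/2)\sum_{j=1}^q\gamma^{2j}(u_j-\tau_j)^2. \tag{5}$$

In the variables $\gamma^ju_j$, the Hessian tends to $I$ as $\gamma\to0$. A translation, followed by a scaling of the variables and the cost, gives the required form. These operations affect neither the optimal sets nor the feasibility of their laws.

The derivative of (5) with respect to $u_j$ is $\gamma^{2j}(u_j-\tau_j-d_j)$, where $d_j$ is affine in $(u,x)$ with coefficients $O(\gamma^2)$; constants may depend on $q$. Thus, for every $N$, the coefficients of its law converge to those of the solution of the triangular system

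$$u_j=0\quad(j\in N),\qquad u_j=\tau_j\quad(j\notin N).$$

In this limit law, $y_{j+1}=\pm2y_j-1$, so $y_{m+1}$ has slope $\pm2^m$.

The optimizer satisfies $u_j=\max\{0,\tau_j+d_j\}$. Let $\tau_j^0(x)$ and $y_j^0(x)$ be the values produced by this recursion when $d=0$, so that $y^0_{j+1}=2|y^0_j|-1$. The recursion is Lipschitz in $(x,d)$. Hence, for small $\gamma$, the optimizer is $O(1+|x|)$ and satisfies

$$|\tau_j+d_j-\tau_j^0(x)|=O(\gamma^2)(1+|x|),\qquad\text{uniformly in }x\in\mathbb R. \tag{6}$$

Let $N$ be optimal at $\bar x$. If $|\bar x|\le1$, then $|y^0_{m+1}(\bar x)|\le1$, and (6) shows that $m+1,m+2\notin N$. Feasibility of the limit law then requires $|y_{m+1}|\le2$, which defines an interval of length $4\cdot2^{-m}$.

If $|\bar x|>1$, let $s=\operatorname{sign}\bar x$. We have $s\tau_1^0(\bar x)=|\bar x|$ and $\tau_j^0(\bar x)\ge|\bar x|$ for $2\le j\le m+1$. By (6), the set $N\cap\{1,\dots,m+1\}$ is empty for $s=1$ and equals $\{1\}$ for $s=-1$. The limit law has $u_{m+1}=3+2^m(sx-1)$. Within $[-1,1]$, this is nonnegative on an interval of length $3\cdot2^{-m}$.

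In both cases, the endpoints are zeros of affine functions with nonzero limiting slopes, or are $\pm1$. There are finitely many sets $N$, so for small $\gamma$ all the intervals have length at most $5\cdot2^{-m}=20\cdot2^{-q}$. □

**3.2. Regularity.** The upper bounds use the following condition.

**Definition 3.3.** Let $W\succeq0$ and $0<\eta\le\infty$. Problem (3) is $(W,\eta)$*-regular* on $X\subseteq X_f$ if, whenever $x\in X$ and $U$ is feasible with loss at most $\eta$, the active set $N$ of $U$ is consistent and $Z_N'Z_N\preceq W$. We call $W$ a *curvature matrix*.

Consistency is automatic if the active rows are linearly independent. In the following case, no independence is needed.

**Lemma 3.1.** If $X_f\neq\emptyset$ and $F=AK$ for some matrix $K$, then (3) is $(L'L,\infty)$-regular on $\mathbb R^n$, where $L=H^{1/2}(K+H^{-1}C)$. In particular, $C'H^{-1}C$ is a curvature matrix when $F=0$.

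**Proof.** We have $S=GL$, so the constraints read $G(z-Lx)\le b$. Hence, $X_f=\mathbb R^n$, and any set of equalities that is solvable for one $x$ is solvable for all $x$. Moreover, $Z_N=G_N^+G_NL$, and $G_N^+G_N$ is an orthogonal projector. □

The condition $F=AK$ also covers hard input constraints together with soft state constraints, if each soft inequality has its own quadratically penalized slack of unrestricted sign.

## 4. Approximate MPQP by Nonoptimal Active Sets

**4.1. One Active Set for a Whole Cell.** Let $\Omega\subseteq X_f$ be compact and convex, and let $x_0\in\Omega$. Consider the following procedure.

Step 0. Let $N_0$ be the active set of $U^*(x_0)$, and set $j=0$.

Step 1. If $U_{N_j}$ is feasible throughout $\Omega$, return $N_j$. Otherwise, choose $y\in\Omega$ at which it is infeasible.

Step 2. Let $x_{j+1}$ be the last point of the segment from $x_j$ to $y$ at which $U_{N_j}$ is feasible. Let $N_{j+1}$ be the active set of $U_{N_j}(x_{j+1})$ at $x_{j+1}$. Increase $j$ and go to Step 1.

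Constraints are never released, as in the inner loop of the Lawson-Hanson method (Ref. 13) and in the walk of Ref. 14. Here, it is the parameter that moves, and it may cross the cell many times.

**Lemma 4.1.** Let (3) be $(W,\eta)$-regular on $\Omega$. Suppose that $\Omega\subseteq x_0+E\mathbb B$ for a matrix $E$ with $2\operatorname{tr}(E'WE)\le\eta$. Then, the procedure stops after at most $r$ executions of Step 2. The returned set $N$ serves every point of $\Omega$, and

$$e_N(x)\le(1/2)\Big[\|x-x_0\|_W+\sqrt{\operatorname{tr}(E'WE)}\Big]^2,\qquad\forall x\in X_f. \tag{7}$$

**Proof.** Write $z_i=z_{N_i}$, and let $\Pi_i$ be the orthogonal projector onto the row space of $G_{N_i}$. The set $N_0$ is consistent by regularity. By the KKT conditions, the optimizer of (4) at $x_0$ is $p=-G_{N_0}'\lambda$ with $\lambda\ge0$, and so $p=z_0(x_0)$. If $z$ is feasible at $x$, then

$$p'[z-z_0(x)]=\lambda'[b_{N_0}+S_{N_0}x-G_{N_0}z]\ge0.$$

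Consequently,

$$\|z\|^2\ge2p'z-\|p\|^2\ge2p'z_0(x)-\|p\|^2=\|z_0(x)\|^2-\|z_0(x)-p\|^2. \tag{8}$$

Assume inductively that $N_0\subseteq\dots\subseteq N_j$ are consistent, that $Z\triangleq Z_{N_j}$ satisfies $Z'Z\preceq W$, that $z_j(x_j)$ is feasible, and that $z_i(x_i)=z_{i-1}(x_i)$ for $1\le i\le j$. All this holds for $j=0$.

Since $z_j(x)$ satisfies the equalities of $N_i$, we have $z_i(x)=\Pi_iz_j(x)$. The matrices $\Lambda_0=\Pi_0$ and $\Lambda_i=\Pi_i-\Pi_{i-1}$ are mutually orthogonal projectors. For $i\ge1$, the affine function $\Lambda_iz_j=z_i-z_{i-1}$ vanishes at $x_i$. Therefore,

$$\|z_j(x)\|^2=\|z_0(x)\|^2+\sum_{i=1}^j\|\Lambda_iZ(x-x_i)\|^2. \tag{9}$$

Also, $z_0(x)-p=\Lambda_0Z(x-x_0)$. Taking for $z$ in (8) the optimizer at $x$, we obtain

$$2e_{N_j}(x)\le\sum_{i=0}^j\|\Lambda_iZ(x-x_i)\|^2.$$

Write $x_i=x_0+E\xi_i$ with $\|\xi_i\|\le1$. Orthogonality gives

$$\sum_i\|\Lambda_iZ(x-x_0)\|^2\le\|x-x_0\|_W^2,$$

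$$\sum_i\|\Lambda_iZE\xi_i\|^2\le\sum_i\operatorname{tr}(E'Z'\Lambda_iZE)\le\operatorname{tr}(E'WE).$$

The triangle inequality now yields (7) for $N_j$. In particular, $e_{N_j}\le2\operatorname{tr}(E'WE)\le\eta$ on $\Omega$.

If Step 2 is executed, then $z_j(x_{j+1})$ is feasible and has loss at most $\eta$. By regularity, $N_{j+1}$ is consistent and obeys the curvature bound. It contains $N_j$. The vector $z_j(x_{j+1})$ satisfies its equalities and lies in its row space, so it equals $z_{j+1}(x_{j+1})$. This closes the induction.

Finally, $N_{j+1}$ contains a constraint that $z_j$ violates just beyond $x_{j+1}$. Hence, $z_{j+1}\ne z_j$, and the rank of $\Pi_{j+1}$ exceeds that of $\Pi_j$. This can happen at most $r$ times. □

**4.2. Bound Independent of the Problem Size.** Let $w_1,\dots,w_n$ be the eigenvalues of $W$. For $0<D<\operatorname{tr}W$, define $\theta$ and $\mathscr R_W(D)$ by

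$$\sum_i\min\{w_i,\theta\}=D,\qquad\mathscr R_W(D)\triangleq(1/2)\sum_{w_i>\theta}\log(w_i/\theta). \tag{10}$$

Set $\mathscr R_W(D)=0$ for $D\ge\operatorname{tr}W$. This is the rate-distortion function of a Gaussian vector with covariance $W$ (Ref. 15, Chapter 10). We use only the formula (10).

**Theorem 4.1.** If (3) is $(W,\eta)$-regular on $\mathbb B$, then

$$\log\nu(\eta)\le\mathscr R_W(\eta/36).$$

In particular, $\nu(\eta)\le(36n/\eta)^{n/2}$ if $W\preceq I$ and $\eta\le1$. The bounds are achieved by assigning one active set to each cell of a polyhedral partition, restricted to $\mathbb B$.

**Proof.** Let $D=\eta/4$. If $D\ge\operatorname{tr}W$, Lemma 4.1 applies to $\mathbb B$ itself. Otherwise, take $W$ diagonal, with $w_i>\theta$ exactly for $i\le k$. Put $a_i=\sqrt{\theta/w_i}<1$ for $i\le k$, and $a_i=1$ for $i>k$.

In the unit ball of $\mathbb R^k$, choose a maximal set of points whose mutual distances exceed one in the norm $(\sum_{i\le k}x_i^2/a_i^2)^{1/2}$. The balls of radius $1/2$ in this norm around these points are disjoint, and they lie in the Euclidean ball of radius $3/2$. So, the number of points is at most

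$$3^k\big/\textstyle\prod_ia_i=3^k\exp\mathscr R_W(D).$$

Assign $x\in\mathbb B$ to the chosen point that is nearest, in this norm, to its first $k$ coordinates. The closed cell of a point $c$ is the intersection of $\mathbb B$ with a polyhedron. It contains $x_0=(c,0)$ and, by maximality, lies in $x_0+E\mathbb B$ for $E=\sqrt2\operatorname{diag}(a_i)$. Since $2\operatorname{tr}(E'WE)=4D=\eta$, Lemma 4.1 serves the cell with one set.

Since $\sum_i\min\{w_i,\theta/9\}\ge D/9$, the level associated with $D/9$ in (10) is at most $\theta/9$. Hence, $\mathscr R_W(D)+k\log3\le\mathscr R_W(D/9)$. The particular case follows by using $I$ as the curvature matrix. □

For the problem of Theorem 3.1 and $\eta\le1$, at most $6/\sqrt\eta$ active sets suffice, whatever $q$ is. For large $q$, some of them are necessarily optimal for no parameter at all.

**4.3. Moderately Many Constraints.** The factor $n$ in Theorem 4.1 can essentially be replaced by $\log q$. The idea is that a law which is feasible on a small ball remains feasible in most directions at a much larger distance. To exploit it for every parameter, we center the ball at the mode of a Gaussian smoothing. Related uses of Gaussian reweighting appear in Ref. 16.

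**Theorem 4.2.** Under the assumptions of Lemma 3.1, let $L'L\preceq I$ and $\eta\le1$. Then,

$$\nu(\eta)\le15nq\,\Gamma,\qquad\Gamma\triangleq[14\log(4q)/\eta]^{n/2}.$$

**Proof.** We show first that, for any finite nonempty $\Xi\subset\mathbb B$, one set serves at least $|\Xi|/(2\Gamma)$ of its points. Define $s>0$ by $ns^2=\eta/[5\log(4q)]$, and let $x_0$ maximize

$$\Phi(c)=\sum_{x\in\Xi}\exp[-\|x-c\|^2/(2s^2)]$$

over $\mathbb R^n$. Averaging over a centered Gaussian $c$ with covariance $(1/n-s^2)I$ gives

$$\Phi(x_0)\ge\sum_{x\in\Xi}(ns^2)^{n/2}e^{-n\|x\|^2/2}\ge|\Xi|/\Gamma. \tag{11}$$

Let $\pi$ be the probability on $\Xi$ proportional to the terms of $\Phi(x_0)$. The inequality $\Phi(x_0+s^2v)\le\Phi(x_0)$ reads

$$\mathbb E_\pi\exp[v'(x-x_0)]\le\exp(s^2\|v\|^2/2),\qquad\forall v\in\mathbb R^n. \tag{12}$$

Apply Lemma 4.1, with infinite tolerance, to $x_0+\delta\mathbb B$, where $\delta=s\sqrt{2\log(4q)}$. The resulting law is feasible on this ball. Thus, each constraint is violated only in a halfspace at distance at least $\delta$ from $x_0$. By (12) and the Chernoff bound, such a halfspace has probability at most $1/(4q)$.

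Expanding (12) at $v=0$ gives $\mathbb E_\pi\|x-x_0\|^2\le ns^2$. Hence, with probability at least $1/2$, the law is feasible at $x$ and $\|x-x_0\|\le2s\sqrt n$. At such a point, (7) gives

$$e_N(x)\le(1/2)ns^2\big[2+\sqrt{2\log(4q)}\big]^2\le ns^2[4+2\log(4q)]\le\eta.$$

Each term of $\Phi(x_0)$ is at most one, so at least $\Phi(x_0)/2$ points are served. The claim follows from (11).

The optimizer is always given by some law. Therefore, the sets that serve $x$ are determined by the signs of the slacks of all the laws and of the functions $J(U_N(x),x)-J(U_{\tilde N}(x),x)-\eta$. These are at most $2\cdot4^q$ polynomials of degree at most two. Now, $m$ such polynomials in $n$ variables have at most $(100m)^n$ sign patterns (Ref. 17, Section 6.2).

Let $\Xi$ contain one point of $\mathbb B$ for each pattern occurring there. It is enough to serve $\Xi$, and $\log|\Xi|\le7nq$. Apply the claim repeatedly to the points not yet served. After $k$ rounds, at most $|\Xi|e^{-k/(2\Gamma)}$ points remain, and this is less than one when $k>14nq\Gamma$. □

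**4.4. Comparison with Stored Solutions.** The procedure also gives a bound for each individual problem, in which the curvature does not appear.

**Theorem 4.3.** Let $F=0$. Suppose that there are $k$ feasible vectors such that, at each $x\in\mathbb B$, one of them has loss at most $\eta$. Then, $\nu(23n^3\eta)\le k$.

**Proof.** The costs of two fixed vectors differ by an affine function of $x$. So, the subsets of $\mathbb B$ on which each vector is best are compact and convex, and those with nonempty interior cover $\mathbb B$. Let $\Omega$ be one of them. In the coordinates (4), its vector has the form $\bar z+Lx$, with $L$ as in Lemma 3.1. Denote its loss by $\Delta(x)$, so that $0\le\Delta\le\eta$ on $\Omega$. By John's theorem (Ref. 17, Section 13.4), an affine change of the parameter gives $\mathbb B\subseteq\Omega\subseteq n\mathbb B$.

Let $x_0$ maximize $\Delta(x)-4\eta\|x\|^2$ on $\mathbb B$. Comparison with the origin gives $\|x_0\|\le1/2$. Start the procedure at $x_0$, and let

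$$\Delta_0(x)=(1/2)\|\bar z+Lx\|^2-(1/2)\|z_0(x)\|^2.$$

The law $z_0$ is feasible near $x_0$, so $\Delta_0\le\Delta$ there, with equality at $x_0$. Thus, $\Delta_0(x)-4\eta\|x\|^2$ has a local maximum at $x_0$, whence

$$\nabla\Delta_0(x_0)=8\eta x_0,\qquad0\preceq\nabla^2\Delta_0=L'(I-\Pi_0)L\preceq8\eta I.$$

By convexity, $\Delta_0\ge-4\eta(n+1/2)$ on $\Omega$, and so $e_{N_0}=\Delta-\Delta_0\le(4n+3)\eta$ there. In (9), we have $\Lambda_iZ=\Lambda_iL$ and $\|x-x_i\|\le2n$. Hence, the pivots add at most $2n^2\operatorname{tr}[L'(I-\Pi_0)L]\le16n^3\eta$ to the loss. The total is at most $23n^3\eta$. □

## 5. Lower Bounds

We show now that Theorems 4.1 and 4.2 are sharp in the worst case. For a nonempty bounded set $\Omega$, define the seminorm

$$\omega_\Omega(a)\triangleq\sup_{x,y\in\Omega}a'(x-y).$$

**Lemma 5.1.** Let $\eta>0$, and let $a_1,\dots,a_m\in\mathbb R^n$ have norm at most $\alpha$. There is a problem (3) with

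$$F=0,\qquad C'H^{-1}C=(1/m)\sum_ja_ja_j',\qquad q\le m[8+\alpha/(5\sqrt\eta)],$$

and with the following property. If one set serves all the points of a nonempty $\Omega\subseteq\mathbb B$, then $\omega_\Omega(a_j)\le40\sqrt\eta$ for at least $9m/10$ indices $j$.

**Proof.** Let $\ell=20\sqrt\eta$. For an offset $o\in\{0,\ell/2\}$ and a small $\gamma>0$, take the points $(v,1+\gamma v^2)$ with $v\in o+\ell\mathbb Z$ and $|v|\le\alpha+2\ell$. Consider the planar problem of minimizing $(1/2)\|p-(t,0)\|^2$, where $|t|\le\alpha$, over all $p$ lying on or above each line through two consecutive points. It has at most $2\alpha/\ell+4$ constraints.

The law of the empty set is infeasible. A feasible law is therefore either the projection onto one line or a fixed vertex. As $\gamma\to0$, the abscissa of each such projection tends to $t$, and the loss of the vertex with abscissa $v$ is at least $(v-t)^2/2-o(1)$. Both statements are uniform in $t$. The abscissas of vertices with different offsets are at least $\ell/2$ apart, so two such vertices have total loss at least $\ell^2/16-o(1)$. Hence, we can fix $\gamma$ so that:

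(a) each projection law is feasible only for $t$ in an interval of length at most $2\ell$;

(b) at every $t$, two vertex laws, one for each offset, have total loss at least $\ell^2/20$.

For each $j$, take one copy of the planar problem for each offset, with $t=a_j'x$. Minimize the sum of the $2m$ costs divided by $2m$. This problem has the stated data.

Laws and losses split over the copies, and the loss of a feasible copy is nonnegative. If both copies use vertex laws for a fraction $\beta$ of the indices, then (b) gives $\eta\ge\beta\ell^2/40=10\beta\eta$. For every other index, (a) gives $\omega_\Omega(a_j)\le2\ell$. □

Let $\omega$ be a seminorm, and let $g$ have independent uniform signs as entries. The Khintchine-Kahane inequality states that $\mathbb E\omega(g)^2\le2[\mathbb E\omega(g)]^2$ (Ref. 18). By the central limit theorem, the same holds for a standard Gaussian vector. In both cases, the Cauchy-Schwarz inequality gives

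$$\Pr[\omega(g)>\tau]\le p<1/2\quad\Longrightarrow\quad\mathbb E\omega(g)\le\tau/(1-\sqrt{2p}). \tag{13}$$

**5.1. Prescribed Curvature.** The next lemma converts widths into volumes. Its tensorization argument is in the style of Ref. 19.

**Lemma 5.2.** Let $\mu$ be the uniform probability on $[-1,1]^n$, let $\sigma$ be uniform on $\{-1,1\}^n$, and let $t_1,\dots,t_n>0$. For every measurable $f$ on the cube that is bounded above, with the value $-\infty$ allowed,

$$\log\int e^fd\mu\le\mathbb E\sup_\xi\Big[f(\xi)+\sum_i\sigma_it_i\xi_i\Big]-\sum_i\psi(t_i),\qquad\psi(t)\triangleq-\log\int_0^1e^{-ts}ds.$$

**Proof.** We may assume that $f\not\equiv-\infty$. For $n=1$, let $h_\pm=\sup[f(\xi)\pm t\xi]$. Then, for a suitable $\xi_0$,

$$f(\xi)\le\min\{h_+-t\xi,\ h_-+t\xi\}=(h_++h_-)/2-t|\xi-\xi_0|.$$

The integral of $e^{-t|\xi-\xi_0|}$ is largest for $\xi_0=0$, which gives the claim. For $n>1$, apply this case to the function $\xi_1\mapsto\log\int e^{f(\xi_1,\cdot)}$, and bound that function by the induction hypothesis. The result follows, since a supremum of expectations is at most the expectation of the supremum. □

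**Theorem 5.1.** Let $W\succeq0$ and $\eta>0$. Let $\nu^*(W,\eta)$ be the largest value of $\nu(\eta)$ over the feasible problems with $F=0$ and $C'H^{-1}C=W$. Then,

$$\mathscr R_W(10^4\eta)\le\log\nu^*(W,\eta)\le\mathscr R_W(\eta/36).$$

**Proof.** The upper bound follows from Lemma 3.1 and Theorem 4.1. For the lower bound, let $D=10^4\eta$. We may assume that $D<\operatorname{tr}W$, that $W$ is diagonal, and that all $w_i>0$, since the other coordinates can be set to zero.

Apply Lemma 5.1 to the $2^n$ vectors $W^{1/2}\sigma$, $\sigma\in\{-1,1\}^n$. Let $\Omega\ne\emptyset$ be the closed subset of $\mathbb B$ served by some $N$. By symmetry and (13), with $p=1/10$,

$$\mathbb E\sup_{x\in\Omega}\sigma'W^{1/2}x=(1/2)\mathbb E\,\omega_\Omega(W^{1/2}\sigma)\le36.2\sqrt\eta\le\sqrt D/e. \tag{14}$$

Take $\theta$ from (10), and let $\beta_i^2=\min\{w_i,\theta\}/D$. The box $\{x_i=\beta_i\xi_i,\ |\xi_i|\le1\}$ lies in $\mathbb B$. Apply Lemma 5.2 with $f=0$ on the part of the box in $\Omega$, $f=-\infty$ elsewhere, and

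$$t_i=(e\sqrt D/\theta)\sqrt{w_i}\,\beta_i.$$

By (14), the expectation in that lemma is at most $D/\theta$.

The function $\psi$ is concave, $\psi(0)=0$, and $\psi(t)\ge\log t$. In particular, $\psi(t)\ge t/e$ on $[0,e]$. If $w_i>\theta$, then $t_i=e\sqrt{w_i/\theta}$ and $\psi(t_i)\ge1+(1/2)\log(w_i/\theta)$. Otherwise, $t_i=ew_i/\theta$ and $\psi(t_i)\ge w_i/\theta$. Summing,

$$\sum_i\psi(t_i)\ge\mathscr R_W(D)+D/\theta.$$

Hence, each set serves at most a fraction $\exp[-\mathscr R_W(D)]$ of the box. □

**5.2. Prescribed Number of Constraints.** The problems just constructed have exponentially many constraints. The next result gives the dependence on $q$.

**Theorem 5.2.** There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $0<\eta\le1$ and $q\ge(c_0n/\eta)^4$. Let $\nu^*(n,q,\eta)$ be the largest value of $\nu(\eta)$ over the feasible problems with $F=0$, $C'H^{-1}C\preceq I$, and at most $q$ constraints. Then,

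$$[c_1\min\{n,\log q\}/\eta]^{n/2}\le\nu^*(n,q,\eta)\le[c_2\min\{n,\log q\}/\eta]^{n/2}.$$

**Proof.** If $\log q\ge n$, the upper bound follows from Theorem 4.1. Otherwise, it follows from Theorem 4.2, since the factor $15nq\le15ne^n$ can be absorbed in $c_2^{n/2}$.

For the lower bound, let $m=\lfloor\sqrt q\rfloor$ and $k=\lfloor\min\{q^{1/12},2^n\}\rfloor$. For large $c_0$, we have $k\ge2$, $m\ge\max\{10,1/\eta\}$, and $nk^3/m\le2/c_0$. Draw independent standard Gaussian vectors $g_1,\dots,g_m\in\mathbb R^n$. We use three standard facts (Ref. 17, Section 10.3; Ref. 20, Chapters 7–8):

(i) the matrix with rows $g_j'$ has expected spectral norm at most $\sqrt m+\sqrt n$;

(ii) the unions of $k^2$ halfspaces have Vapnik-Chervonenkis dimension $O(nk^3)$, so the expected largest difference between their empirical and Gaussian measures is $O(\sqrt{nk^3/m})$;

(iii) if $\Omega$ consists of $k$ points at mutual distances at least $\rho$, then $\mathbb E\omega_\Omega(g)\ge c\rho\sqrt{\log k}$, with $c>0$ absolute (Sudakov's inequality).

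By (i), (ii), and Markov's inequality, for large $c_0$ there is a sample whose matrix has norm at most $2\sqrt m$ and whose measures in (ii) differ by at most $1/40$. Apply Lemma 5.1 with $a_j=g_j/2$ and $\alpha=\sqrt m$. The resulting problem has $C'H^{-1}C\preceq I$ and at most $m(8+m/5)\le m^2\le q$ constraints.

Suppose that one active set serves a set $\Omega$ as in (iii). The set $\{g:\omega_\Omega(g)>80\sqrt\eta\}$ is a union of at most $k^2$ halfspaces. It has empirical measure at most $1/10$, and hence Gaussian measure at most $1/8$. By (13), $\mathbb E\omega_\Omega(g)\le160\sqrt\eta$. This contradicts (iii) for $\rho=(161/c)\sqrt{\eta/\log k}$.

By comparison of volumes, $\mathbb B$ contains at least $\rho^{-n}$ points at mutual distances at least $\rho$. Each active set serves fewer than $k\le2^n$ of them. Thus, $\nu(\eta)\ge(2\rho)^{-n}$. Finally, $\log k$ is at least an absolute multiple of $\min\{n,\log q\}$. □

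## 6. Suboptimal Receding Horizon Control

We return to (1)–(2), in the setting of Example 6.1 of Ref. 4. The eigenvalues of $\mathscr A$ lie in the open unit disk, and $P=\mathscr A'P\mathscr A+Q$. The only constraints are $u_k\in\mathscr U$, where $\mathscr U$ is a polyhedron with the origin in its interior. After scaling the cost, we may assume that $\mathscr U\supseteq\{u:u'Ru\le1\}$. Let $\kappa\ge1$ be the largest eigenvalue of $Q^{-1}P$.

**Theorem 6.1.** Let $\rho\ge1$ and $0<\eta\le1/(2\kappa)$. On $\{x:x'Qx\le\rho\}$, there is a feasible piecewise affine law with loss at most $\eta$ that uses at most

$$1+(72n\kappa\rho/\eta)^{n/2}$$

active sets. For every initial state with $\phi^*(x(0))\le\rho$, the corresponding closed loop satisfies the constraints and

$$\phi^*(x(t+1))\le[1-1/(2\kappa)]\,\phi^*(x(t)),\qquad\forall t\ge0.$$

In particular, the origin is exponentially stable.

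**Proof.** We have $J(0,x)=x'Px$ and $J\ge0$. Hence, $C'H^{-1}C\preceq2P\preceq2\kappa Q$ and

$$x'Qx\le\phi^*(x)\le\kappa x'Qx.$$

When the ellipsoid is mapped to $\mathbb B$, the matrix $2\kappa\rho I$ is a curvature matrix. Use the law of the empty set where it is feasible, and the laws of Theorem 4.1 elsewhere. This gives the stated count.

The rest follows the Lyapunov argument of Ref. 4, Theorem 5.2. The unconstrained optimizer satisfies $u_k'Ru_k\le x'Px$. So, wherever it is infeasible, $x'Qx>1/\kappa\ge2\eta$. The loss is therefore at most $x'Qx/2$ throughout the ellipsoid. Shifting the input sequence and appending a zero gives

$$\phi^*(x(t+1))\le\phi^*(x(t))-(1/2)x(t)'Qx(t).$$

This proves the contraction. It also proves the invariance of $\{\phi^*\le\rho\}$, which lies in the ellipsoid. □

The count does not involve the horizon, the number of inputs, or the number of facets of $\mathscr U$.

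**Remark 6.1.** After dependent rows are removed, each cell of Theorem 4.1 lies in the Case C region of its active set, provided that the multipliers are relaxed enough. The accuracy is guaranteed on the cell, and not on the whole of that region. Online, one may either locate the cell or evaluate all the stored laws and select the feasible one of least cost.

## 7. Examples

**Example 7.1.** The bound (7) cannot be improved. Let $r=n$, $J=(1/2)\|U-x\|^2$, and impose $U_i\ge-a$ for all $i$, where $0<a<1$. Take $\Omega=\mathbb B$ and $x_0=0$, so that $W=E=I$. A law that omits constraint $i$ has $U_i=x_i$ and is infeasible somewhere in $\mathbb B$. Hence, only the full set is feasible on the whole cell. At $x=(1,\dots,1)'/\sqrt n$, its loss is $(1+a\sqrt n)^2/2$, which tends to the right side of (7) as $a\to1$. If $a\sqrt n>1$, this set is optimal at no point of the cell.

**Example 7.2.** Consistency cannot be removed from Definition 3.3. Let $r=n=1$, and minimize $U^2/2$ subject to

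$$U\ge2+2t_ix-t_i^2,\qquad i=1,\dots,q,$$

where the $t_i\in[-1,1]$ are distinct. The consistent sets are the empty set and the singletons, and all of them have $|Z_N|\le2$. At $x=t_i$, only the law of $\{i\}$ is feasible. Thus, $\nu(\eta)\ge q$ for every $\eta$.

## 8. Conclusions

In this paper, we studied how many active sets are needed for a feasible and nearly optimal solution of MPQP. Relaxing dual feasibility for optimal active sets may leave an exponential number of laws, even with one parameter and simple bounds. With arbitrary active sets, and under a regularity condition, the number is controlled by the accuracy and the curvature alone. For parameter-independent constraints, Theorems 5.1 and 5.2 determine the worst case up to absolute factors in the accuracy.

Two questions remain open. The proof of Theorem 4.2 gives existence only, and an efficient construction would be useful. Also, hard state constraints may produce the degeneracy of Example 7.2, and we do not know how many laws this can force for a fixed plant.
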